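# Optimal algorithms for every weighted ranking of group losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted ranking of group losses sorts the expected losses of $m$ groups and averages them with non-increasing weights. It includes group distributionally robust optimization (DRO), the average top-$k$ loss, and Gini-type fairness objectives. We determine its minimax convergence rate in stochastic convex optimization, up to a universal constant, for every weight vector, every number of groups, and every sample budget. Each rank has its own accuracy, and the rate is an explicit weighted sum of these accuracies. A first-order algorithm attains the rate, even with fewer samples than groups. The matching lower bound is information-theoretic.

## 1 Introduction

A model with a small average loss can still serve some groups badly. Group DRO responds by minimizing the loss of the worst group (Sagawa et al., 2020). Since one outlying group can then determine the model, it is often preferable to spread the weight over several of the worst groups.

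Soma et al. (2022) introduced the *weighted ranking of group losses* to cover these choices, and asked for a common algorithmic method together with a lower bound. Their lower bound concerns only the worst group. Their upper bound for general rankings does not depend on the weights, and it controls a weaker quantity than the optimality gap. How many samples does a given ranking actually need?

**Contributions.** Let $L_i(\theta)=\mathbf E_{z\sim P_i}[\ell(\theta;z)]$ for $i\in[m]$, and sort these losses as $L_1^\downarrow(\theta)\ge\dots\ge L_m^\downarrow(\theta)$. Given a probability vector $\alpha_1\ge\dots\ge\alpha_m$, we consider

$$\min_{\theta\in\Theta}\ F(\theta),\qquad F(\theta)=\sum_{i=1}^m\alpha_iL_i^\downarrow(\theta).\tag{1}$$

An oracle call returns an independent sample from a group of the algorithm's choice.

**Assumption 1.** The set $\Theta$ is compact and convex, has Euclidean diameter at most $D$, and may have any dimension. Each $\ell(\cdot;z)$ is convex, has subgradients of norm at most $G$, and takes values in $[0,M]$, where $M\le GD$.

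One can take $M\le GD$ whenever each loss has minimum zero. For larger $M$, our upper bound applies with $M$ in place of $GD$.

Let $\mathcal R_\alpha(T)$ be the minimax value of $\mathbf E[F(\hat\theta)]-\min F$ under Assumption 1, over algorithms making at most $T$ oracle calls. Define

$$\sigma=M\sqrt{\frac mT},\qquad d=\min\Big\{m,\frac{G^2D^2}{\sigma^2}\Big\},\qquad r_k=\min\{M,\ \sigma\,\varphi(d/k)\},\tag{2}$$

where $\varphi(u)=u^{1/4}$ for $u\le1$ and $\varphi(u)=\sqrt{1+\log u}$ for $u\ge1$.

**Theorem 1.** *For all $m\ge2$, $T\ge1$ and $\alpha$, up to universal constant factors,*

$$\mathcal R_\alpha(T)\ \asymp\ \mathcal E_\alpha(T):=\min\Big\{M,\frac{GD}{\sqrt T}\Big\}+\sum_{i\le m/2}(\alpha_i-\alpha_{m+1-i})\,r_i .$$

The first term is the cost of ordinary stochastic optimization. The second is the cost of ranking the groups. Table 1 compares this with earlier results.

*Table 1: Convergence rates after $T$ oracle calls. The rate marked † bounds only the gap against the group weights of a fixed saddle point.*

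| reference | weights | upper bound | lower bound |
|---|---|---|---|
| Soma et al. (2022) | worst group | $\sqrt{(G^2D^2+M^2m\log m)/T}$ | $\sqrt{(G^2D^2+M^2m)/T}$ |
| Soma et al. (2022) | any $\alpha$ | $\sqrt{(G^2D^2+M^2m)/T}$ † | |
| Zhang et al. (2023), constant $G,D,M$ | top-$k$ | $\sqrt{m\log(m/k)/T}$ | |
| **Theorem 1** | any $\alpha$ | $\mathcal E_\alpha(T)$ | $\mathcal E_\alpha(T)$ |

The proof has three main ingredients.

- We give a gradient estimator for the top-$k$ average of noisy group losses. It has bounded second moment and reaches accuracy $x$ with $O(M^2m/(kx^2))$ expected samples, with no logarithmic factor.
- We give an online algorithm that serves all ranks $k<d$ from the same samples. Its error depends on $\log(d/k)$ rather than $\log(m/k)$.
- We prove that the errors of different ranks add up. Reducing to the hardest single top-$k$ problem would lose an unbounded factor.

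### 1.1 Our techniques

**Algorithms.** We follow the two-player framework of Soma et al. (2022), with gradient descent for $\theta$. We split (1) into top-$k$ components, each with its own player for the group weights.

For $k\ge d$, the player approximately best-responds in every round. It sorts a random batch of groups by a merge sort whose large merges use very coarse loss estimates. Only a few entries of the sorted list are ever computed.

For $k<d$, best responses are too expensive. The player instead nominates about $d$ groups after each dyadic time window and tracks them during the next one. A group that is not nominated is nearly matched by $d$ others. A small amount of best response at rank $d$ pays for ignoring it.

**Lower bound.** We hide groups with slightly increased losses inside blocks of identical-looking groups. The size of the increase is also hidden. Doob's inequality shows that a sampling strategy must divide its effort among the possible sizes. This allows a single prior to be hard at many ranks simultaneously.

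### 1.2 Related work

Near-optimal bounds for the worst group appear in Soma et al. (2022), Haghtalab et al. (2022), Carmon and Hausler (2022), and Zhang et al. (2023). Haghtalab et al. also prove a lower bound with a logarithmic factor for finite hypothesis classes. Nguyen et al. (2024) obtain better bounds under a gap condition on the group losses.

Curi et al. (2020), Levy et al. (2020), and Mehta et al. (2023) study conditional value at risk (CVaR) and spectral risks when the losses being ranked are observed exactly. In (1), those losses are unknown expectations. The top-$k$ case is therefore related to conditional stochastic optimization, where Hu et al. (2020) use $O(\varepsilon^{-4})$ samples for nonsmooth outer functions. Wang and Yang (2023) treat the finite-sum version and prove a lower bound for a restricted class of first-order schemes. We are not aware of matching bounds for general $\alpha$.

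Several of our tools are borrowed.

- Tournaments with increasing precision come from Feige et al. (1994); see also Even-Dar et al. (2006).
- Randomized multilevel estimation follows Blanchet and Glynn (2015), and was applied to DRO by Levy et al. (2020).
- The threshold representation of a top-$k$ sum is that of Rockafellar and Uryasev (2000).
- We use the Prod update (Cesa-Bianchi et al., 2007), weighted entropy (Bubeck et al., 2017), dyadic windows (Daniely et al., 2015), and the idea of keeping a small pool of leaders (Hazan and Koren, 2016).
- Adaptive tests for rare biased coins were studied by Jamieson et al. (2016) and Lee and Valiant (2021).

**Notations.** We write $\operatorname{top}_k(v)$ for the sum of the $k$ largest entries of $v$, $\operatorname{avg}(v)$ for their overall mean, and $v^+$ for the entrywise positive part. The symbols $C,\lesssim,\gtrsim,\asymp$ refer to universal constants. A *query* to $v\in[0,1]^N$ at index $i$ returns an independent $[0,1]$-valued variable with mean $v_i$. From Section 3 on, we rescale so that $M=1$ and put $B=GD\ge1$.

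## 2 Examples contained in the weighted ranking of group losses

**Average top-$k$ loss and group DRO.** For $k\le m/2$ and $\varepsilon$ below a small constant times $M$, Theorem 1 gives the sample complexity

$$\Theta\left(\frac{G^2D^2}{\varepsilon^2}+\frac{M^2m}{\varepsilon^2}\log\Big(1+\frac{\min\{m,\,G^2D^2/\varepsilon^2\}}{k}\Big)\right).$$

Group DRO is the case $k=1$.

**Mixtures of rankings.** The expression $\mathcal E_\alpha(T)$ is affine in $\alpha$. Thus the minimax rate of a convex combination of rankings is comparable to the same combination of their minimax rates. The constants do not depend on how many rankings are combined.

**Polynomially decaying weights.** Let $\alpha_i\propto i^{-a}$ and $GD=M=1$. Up to constants depending on $a$, the rates are as follows.

| | $T\le m$ | $m\le T\le m^2$ | $T\ge m^2$ |
|---|---|---|---|
| $0<a<3/4$ | $T^{-1/4}$ | $T^{-1/4}$ | $\sqrt{m/T}$ |
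| $a=3/4$ | $T^{-1/4}\log(eT)$ | $T^{-1/4}\log(em^2/T)$ | $\sqrt{m/T}$ |
| $3/4<a<1$ | $T^{-(1-a)}$ | $(T/m^2)^{1-a}\sqrt{m/T}$ | $\sqrt{m/T}$ |
| $a>1$ | $1$ | $\sqrt{m\log(eT/m)/T}$ | $\sqrt{m\log m/T}$ |

The Gini weights $\alpha_i\propto m+1-i$ behave as in the first row. At $a=3/4$, many dyadic ranges of ranks contribute equally, and the logarithm counts them.

## 3 Algorithms

We first describe an algorithm with $n$ rounds, where $n$ is a power of two, and $O(n)$ oracle calls in expectation. In this section and Appendix B.1–B.3, the quantities in (2) are evaluated at $T=n$.

### 3.1 Algorithm for the general case

For $k<m$, let $\delta_k^+=\alpha_k-\alpha_{k+1}$ and $\delta_k^-=\delta_{m-k}^+$. Put $\alpha_*=\alpha_{\lfloor m/2\rfloor+1}$. Summation by parts gives

$$\sum_i\alpha_iv_i^\downarrow=\alpha_*\sum_iv_i+\sum_{k\le m/2}\delta_k^+\operatorname{top}_k(v)+\sum_{k<m/2}\delta_k^-\big(\operatorname{top}_k(\mathbf 1-v)-k\big).\tag{3}$$

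We call the pairs $(k,\pm)$ appearing here *components*, and give them weights $w_k^\pm=k\delta_k^\pm$. These weights sum to at most $2$. A component is *idle* if $r_k>1/4$. Otherwise it is *wide* if $k\ge d$, and *narrow* if $k<d$.

Fix a minimizer $\theta^*$, and write $L_t=(L_i(\theta_t))_i$, $\bar L=\frac1n\sum_tL_t$ and $L^*=(L_i(\theta^*))_i$. In round $t$, the player of $(k,+)$ outputs a random signed vector $\hat y_t$. We require that its conditional mean $y_t$ given the past lies in $[0,1]^m$, and that

$$\mathbf E\Big[\frac1n\sum_t\langle y_t,L_t-L^*\rangle\Big]\ge\mathbf E[\operatorname{top}_k(\bar L)]-\operatorname{top}_k(L^*)-Ckr_k.\tag{4}$$

The player of $(k,-)$ does the same for the losses $\mathbf 1-L_t$. Idle players output zero, which satisfies (4).

> **Algorithm 1.** Choose any $\theta_1\in\Theta$. For $t=1,\dots,n$:
> 1. Collect the players' outputs, and set $\hat q_t=\alpha_*\mathbf 1+\sum_k\delta_k^+\hat y_t^{k,+}-\sum_k\delta_k^-\hat y_t^{k,-}$.
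> 2. Draw $i$ with probability proportional to $|\hat q_{t,i}|$, and draw a fresh $z\sim P_i$.
> 3. Set $\theta_{t+1}=\operatorname{proj}_\Theta\big(\theta_t-\eta\,\|\hat q_t\|_1\operatorname{sign}(\hat q_{t,i})\nabla\ell(\theta_t;z)\big)$, taking no step if $\hat q_t=0$.
>
> Return $\bar\theta=\frac1n\sum_t\theta_t$.

**Theorem 2.** *With the players below and the step size of Appendix B.4, Algorithm 1 makes $O(n)$ oracle calls in expectation and has expected gap $O(\mathcal E_\alpha(n))$. A restarted version makes at most $T$ calls and has expected gap $O(\mathcal E_\alpha(T))$.*

The proofs for this section are in Appendix B.

### 3.2 Algorithm for wide components

Both kinds of players use the following tournament. Let $\psi(u)=e^{u^2}-1$.

**Lemma 1.** *For $v\in[0,1]^N$ and accuracy $x\in(0,1]$, one can compute scores $\hat v_i$ and a ranking by decreasing score with $O(N/x^2)$ queries. If $S_c$ denotes the first $c$ items, then for every $i$ and $c$,*

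$$\mathbf E\,\psi\big((v_i-\hat v_i)^+/x\big)\le1,\qquad\mathbf E\sum_{j\in S_c}\psi\big((\hat v_j-v_j)^+/x\big)\le c.$$

Fix $k$ and $x$. Set $N_s=2^s\lceil m/k\rceil$ and $\bar c_s=N_sk/m$ for $0\le s\le h:=\lfloor2\log_2(1/x)\rfloor$. Define the *level-$s$ list* of a batch of $N_s$ groups recursively, treating repeated groups as distinct items.

At level $0$, it is the ranking of Lemma 1 at accuracy $x$. At level $s\ge1$, rank the batch at the coarser accuracy $2^{s/4}x$. Independently, split the batch uniformly into two halves. From the coarse ranking, retain only which half occupies each position. Fill the positions of each half, in order, with its own level-$(s-1)$ list. Finding one entry requires only the tournaments on one path of this recursion.

> **Algorithm 2: Sample$(v,k,x)$.** Draw $s\in\{0,\dots,h\}$ with probability $\pi_s\propto2^{-3s/4}$. Draw a batch of $N_s$ independent uniform groups.
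> - If $s=0$, draw $c\sim\operatorname{Bin}(N_0,k/m)$. Let $i$ be a uniform entry among the first $c$ of the list. Return $c\,\mathbf e_i/(\bar c_0\pi_0)$.
> - If $s\ge1$, draw independent $b_1,b_2\sim\operatorname{Bin}(N_{s-1},k/m)$. Let $c_1,c_2$ count the positions of the two halves among the first $b_1+b_2$. For $a=1,2$, let $i_a$ be the entry of half $a$'s list at a uniform position in $(\min\{b_a,c_a\},\max\{b_a,c_a\}]$. Return $(c_1-b_1)(\mathbf e_{i_1}-\mathbf e_{i_2})/(\bar c_s\pi_s)$.
>
> If the relevant range of positions is empty, return zero.

**Lemma 2.** *Algorithm 2 uses $O(m/(kx^2))$ queries in expectation. Its output $\hat q$ satisfies $\mathbf E\|\hat q\|_1^2\le C$. The mean $q=\mathbf E\hat q$ is a probability vector with entries at most $1/k$, and*

$$k\langle q,v\rangle\ge\operatorname{top}_k(v)-Ckx.$$

Discard components of weight zero, and let $E_{\rm wide}=\sum_{\rm wide}w_k^\pm r_k$. In each round, activate at most one wide component, choosing $(k,\pm)$ with probability

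$$p_k^\pm=\frac{w_k^\pm r_k}{E_{\rm wide}}\cdot\frac{kr_k^2}{m}.\tag{5}$$

An activated player $(k,+)$ outputs $(k/p_k^+)\,\mathrm{Sample}(L_t,k,r_k)$, and likewise for $(k,-)$. The others output zero. Lemma 2 and convexity of $\operatorname{top}_k$ give (4).

### 3.3 Algorithm for narrow components

Let $\bar d=\lceil d\rceil$. If a narrow component exists, then $\sigma\le1/4$ and $\bar d\le\min\{2d,m\}\le n$. All narrow players of the same sign share the following samples.

1. **Nominations.** Repeated halving divides $[n]$ into $2^s$ windows of level $s$, for $1\le s\le\log_2(1/\sigma)$. When a left half $I$ of level $s$ ends, apply Lemma 1 to $|I|^{-1}\sum_{t\in I}L_t$ at accuracy $2^{3s/4}\sigma$. A query uses a uniform $t\in I$ and a fresh sample. Nominate the first $\min\{2\bar d,m\}$ groups. Each receives a *ticket* for the right sibling of $I$, unless it holds a ticket for a window containing that sibling. A group thus has at most one live ticket.
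2. **Uniform queries.** In round $t$, query $L_t$ at a uniform group $J_t$, obtaining $X_t$.
3. **Best responses.** If $2\bar d<m$, then with probability $\bar d/n$ set $\tilde q_t=\mathrm{Sample}(L_t,\bar d,\sigma)$. In all other cases set $\tilde q_t=0$. For each $i$ in its support, let $Y_{t,i}$ average $\lceil\sigma^{-2}\rceil$ fresh queries to $L_t$ at $i$.

The player of rank $k$ uses only tickets with $2^s\le1/r_k$. Its parameters are

$$\Lambda=1+\log(d/k),\qquad\Lambda_s=\Lambda+s\log2,\qquad\eta_s=2^{s/4}\sqrt\Lambda/\sigma .$$

Note that $r_k=\sigma\sqrt\Lambda$. Put $\kappa=k/\bar d$ if $2\bar d<m$, and $\kappa=0$ otherwise. The player keeps weights $\omega_\tau$ on the live tickets $\tau$, of levels $s(\tau)$, and uses the divergence

$$\mathcal B(a,\omega)=\sum_\tau\eta_{s(\tau)}^{-1}\Big(a_\tau\log\frac{a_\tau}{\omega_\tau}-a_\tau+\omega_\tau\Big).$$

> **Algorithm 3.** Start with threshold $\lambda_1=0$. In round $t$:
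> 1. Remove expired tickets, and give each new level-$s$ ticket weight $e^{-\Lambda_s}$.
> 2. Project the weights in $\mathcal B$ onto $\{\omega:0\le\omega\le1,\ \sum_\tau\omega_\tau\le k\}$. Regard the result as $\omega_t\in[0,1]^m$, with zeros for groups without a ticket.
> 3. Output $\hat y_{t,i}=(1-\kappa)\omega_{t,i}+\kappa n\,\tilde q_{t,i}\mathbf 1[Y_{t,i}>\lambda_t]$.
> 4. Set $\hat u_t=\sigma^2(X_t-\lambda_t)\mathbf e_{J_t}$. Multiply the weight of a level-$s$ ticket of group $i$ by $1+\eta_s\hat u_{t,i}$.
> 5. Set $\lambda_{t+1}=\operatorname{proj}_{[0,1]}\big(\lambda_t+(\sum_i\hat y_{t,i}-k)/(kn\sigma)\big)$.

**Lemma 3.** *The narrow players together use $O(n)$ queries in expectation. Each has $y_t\in[0,1]^m$, satisfies (4), and obeys $\mathbf E\|\hat y_t\|_1^2\le Ck^2(1+n\sigma^2/B^2)$.*

## 4 Lower bound for the weighted ranking of group losses

**Theorem 3.** *We have $\mathcal R_\alpha(T)\gtrsim\mathcal E_\alpha(T)$. This holds for affine losses, even if the algorithm knows $\ell$ and $\Theta$.*

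Theorems 2 and 3 together prove Theorem 1.

**Proof outline.** We arrange the groups in blocks, with one coordinate of $\theta$ per block. Some groups have an increased mean loss, which that coordinate can offset. The diameter constraint prevents the algorithm from offsetting every block.

Increasing the loss of whole blocks gives error $r_m$ at every rank. With blocks of size one, it gives error $r_k$ at the ranks $k<d$.

For the remaining ranks, we increase the loss of only a few members of each affected block. Detecting a rare increase of size $a$ essentially requires some group's running sum of observations to reach about $1/a$. The squared maxima of these sums are controlled by the total number of samples. This bounds the information collected about all sizes $a$ together. The full proof is in Appendix C.

## 5 Conclusion

We determined the dimension-free minimax rate for every weighted ranking of group losses, at every sample budget. The theorem does not give sharp rates for a prescribed small dimension, for $M\gg GD$, or for uncertainty sets other than permutahedra.

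## A Preliminaries

**Online optimization.** Suppose $\mathbf E\|g_t\|_2^2\le V$. Projected gradient descent with step $\eta$ on a convex set of diameter $D$ satisfies, for every fixed $x^*$ in the set,

$$\mathbf E\sum_{t\le n}\langle g_t,x_t-x^*\rangle\le\frac{D^2}{2\eta}+\frac{\eta nV}2\tag{6}$$

(Zinkevich, 2003). A Bregman projection onto a convex set does not increase the divergence from any point of that set (Cesa-Bianchi and Lugosi, 2006, Chapter 11).

**Sub-Gaussian errors.** The quantity $\|X\|_\psi=\inf\{a>0:\mathbf E\psi(|X|/a)\le1\}$ is a norm. By Hoeffding's inequality, an average of $\lceil C/a^2\rceil$ queries has error of norm at most $a$. If $\|X\|_\psi\le a\le x$, convexity gives $\mathbf E\psi(|X|/x)\le a/x$.

**Regularity of the rate.** The function $\varphi$ is increasing, and $\varphi(tu)\le\sqrt t\,\varphi(u)$ for $t\ge1$. Hence $kr_k\le\sum_{i\le k}r_i\le2kr_k$. For $i\le m/2$, the difference $\alpha_i-\alpha_{m+1-i}$ is the sum of $\delta_k^\pm$ over components with $k\ge i$. Therefore

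$$\mathcal E_\alpha(T)\asymp\min\{1,B/\sqrt T\}+\sum_{(k,\pm)}w_k^\pm r_k.\tag{7}$$

Since $d$ is non-decreasing in $T$, we also have $\mathcal E_\alpha(T')\le\sqrt{T/T'}\,\mathcal E_\alpha(T)$ for $T'\le T$.

## B Omitted proofs in Section 3

### B.1 Proof of Lemma 1

Run a knockout tournament, giving one item a bye when the number of survivors is odd. In stage $s\ge1$, estimate both contestants of each match afresh, with error norm at most $a_s=2^{-s/4}x/20$. The larger estimate wins. The loser $i$ receives one more independent estimate $Y_i$ of the same accuracy, and the winner becomes its *parent*. The champion receives its $Y_i$ in one extra stage.

Stage $s$ has $O(N2^{-s})$ estimates, so the total cost is $O(N/x^2)$. Also $3\sum_sa_s\le x$.

Let $\hat v_i$ be the minimum of $Y_j$ over $i$ and its ancestors. Break ties in favor of the later elimination stage, and then by index. Every parent then precedes its children.

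Follow the bracket from $i$ to the champion. In each match, the true value of the survivor falls by at most the sum of the two absolute estimation errors. Thus $v_i-\hat v_i$ is bounded by a sum of at most three absolute errors per stage. This sum has norm at most $x$, which proves the first inequality.

For the second, condition on the matches. The position of an item does not depend on the variables $Y_i$ of its strict descendants. Each member of $S_c$ is either the champion or a child of a member of $S_{c-1}$. An item has at most one child per stage, and the error of a stage-$s$ child satisfies $\mathbf E\psi(|Y_i-v_i|/x)\le a_s/x$. Since $\hat v_i\le Y_i$, the expectation in question is at most $1+(c-1)\sum_sa_s/x\le c$. ∎

### B.2 Proof of Lemma 2

Draw $N_s$ independent uniform groups and an independent quota $c\sim\operatorname{Bin}(N_s,k/m)$. Define $q^{(s)}$ so that $\bar c_sq_i^{(s)}$ is the expected number of copies of $i$ among the first $c$ entries of the level-$s$ list. Then $q^{(s)}$ is a probability vector. Its entries are at most $1/k$, because the whole batch contains $N_s/m$ copies of $i$ in expectation.

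**Mean, variance and cost.** Conditional on $s\ge1$, the output has mean $(q^{(s)}-q^{(s-1)})/\pi_s$. Conditional on $s=0$, its mean is $q^{(0)}/\pi_0$. Hence $q=q^{(h)}$.

A uniform split divides a binomial quota into binomial quotas. So $c_1$ has the same law as $b_1$, and $\mathbf E(c_1-b_1)^2\lesssim\bar c_s$. Since $2^s\le\bar c_s\le2^{s+1}$, we get $\mathbf E\|\hat q\|_1^2\lesssim\sum_s2^{-s}/\pi_s\lesssim1$.

All accuracies used are at most $2^{h/4}x\le1$. A lookup at level $s$ costs $O(2^{s/2}m/(kx^2))$ queries, and $\sum_s\pi_s2^{s/2}\lesssim1$. This proves the cost bound.

**Accuracy.** Consider one tournament of accuracy $x'$ on a fixed batch with a fixed quota $c\ge1$. Let $S_c^*$ be a true top-$c$ set, and put

$$g=\max_{i\in S_c^*}(v_i-\hat v_i)^++\max_{j\in S_c}(\hat v_j-v_j)^+.$$

Lemma 1 and Jensen's inequality give $\mathbf Eg\le2x'\sqrt{\log(1+c)}$. Exchanging an item of $S_c^*\setminus S_c$ for one of $S_c\setminus S_c^*$ loses at most $g$.

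At an internal node of the recursion, let $c_1$ and $c_1^*$ count the members of $S_c$ and $S_c^*$ in the first half. Starting from $S_c^*$, we can make $|c_1-c_1^*|$ such exchanges and obtain a set with exactly $c_1$ members in that half. Consequently,

$$\operatorname{top}_c(\text{batch})-\operatorname{top}_{c_1}(\text{first half})-\operatorname{top}_{c-c_1}(\text{second half})\le|c_1-c_1^*|\,g.$$

Given the tournament, both counts have mean $c/2$ and variance at most $c/4$. The expected right side is therefore at most $2x'\sqrt{c\log(1+c)}\lesssim x'c^{2/3}$. At a leaf, the loss relative to $\operatorname{top}_c$ is at most $cg$.

These losses telescope along the recursion. Level $s$ has $2^{h-s}$ nodes, each with a binomial quota of mean $\bar c_s$ and fresh randomness given its batch and quota. The expected total loss is at most

$$C2^hx+C\sum_{s\ge1}2^{h-s}\,2^{s/4}x\,2^{2s/3}\lesssim\bar c_hx.$$

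Finally, fix a set of $k$ groups attaining $\operatorname{top}_k(v)$, and let $c'$ count their occurrences in the root batch. Then

$$\mathbf E\operatorname{top}_c(\text{root batch})\ge\frac{\bar c_h}k\operatorname{top}_k(v)-\mathbf E|c-c'|.$$

Here $\mathbf E|c-c'|\le\sqrt{2\bar c_h}\lesssim\bar c_hx$. Dividing by $\bar c_h$ completes the proof. ∎

### B.3 Proof of Lemma 3

Nominations at level $s$ cost $O(2^sm/(2^{3s/2}\sigma^2))=O(n2^{-s/2})$ queries. The other shared samples cost $O(1)$ per round in expectation.

If $\kappa=0$, then $\hat y_t=\omega_t$. Otherwise, let $q$ be the mean of $\mathrm{Sample}(L_t,\bar d,\sigma)$. Conditionally on the past,

$$y_{t,i}=(1-\kappa)\omega_{t,i}+\kappa\bar d\,q_i\Pr(Y_{t,i}>\lambda_t)\in[0,1].\tag{8}$$

In this case $d=B^2/\sigma^2$, and the second part of $\hat y_t$ has second moment at most $C\kappa^2n\bar d\le Ck^2n\sigma^2/B^2$. It remains to prove (4).

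Let $u_t=L_t-\lambda_t\mathbf 1$ and $U(I)=\frac1n\sum_{t\in I}u_t$. Let $S^*$ be a top-$k$ set of $\bar L$, and put $U^*=\sum_{i\in S^*}U_i([n])$. This set depends on the entire run. We therefore first bound errors pathwise by sums that do not involve $S^*$.

**Step 1: a comparator.** For each $i\in S^*$, start with the window $[n]$ and descend through the levels with $2^s\le1/r_k$.

- If $i$ was nominated on the left half of the current window, select its ticket for the right half and descend into the left half.
- Otherwise, say that $i$ *skips* the left half, and descend into the right half.

By induction, $i$ holds no ticket for a window containing the current one. Thus each selected ticket was indeed issued. The selected windows, the skipped windows and the final window partition $[n]$. There is one selected or skipped window per level, and the final window contributes at most $2r_k$ to $U_i([n])$.

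Let $\mathcal T$ be the set of all selected tickets $(i,I)$. It has at most $k$ tickets per level, and at most $k$ of its tickets are live at any time.

**Step 2: selected tickets.** Track $\mathcal B(a,\omega)$, where $a$ indicates the live tickets in $\mathcal T$. Expirations and projections do not increase it. A new ticket adds at most $e^{-\Lambda_s}/\eta_s$, plus $\Lambda_s/\eta_s$ if it is selected. There are at most $2^{s+1}d\le ke^{\Lambda_s}$ tickets of level $s$. Accounting for the multiplicative updates, and using $\mathcal B\ge0$, gives

$$\sum_{(i,I)\in\mathcal T}\frac1{\eta_s}\sum_{t\in I}\log(1+\eta_s\hat u_{t,i})\le\sum_t\langle\omega_t,\hat u_t\rangle+k\sum_s\frac{\Lambda_s+1}{\eta_s},$$

where $s$ on the left is the level of $I$.

Given the past, $\hat u_{t,i}$ has mean $u_{t,i}/n$ and second moment at most $\sigma^2/n$. Also $|\eta_s\hat u_{t,i}|\le2^{s/4}r_k\le r_k^{3/4}\le1/2$. For any ticket $\tau=(i,I)$, define

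$$Z_\tau=\eta_sU_i(I)-\sum_{t\in I}\log(1+\eta_s\hat u_{t,i}).$$

Apply $(1+a)^{-1}\le1-a+2a^2$ round by round. Conditionally on the history when $\tau$ is issued, this yields $\mathbf Ee^{Z_\tau}\le\exp(2\eta_s^2\sigma^22^{-s})\le e^{2\Lambda}$.

Now use $Z_\tau\le2\Lambda+\Lambda_s+e^{Z_\tau-2\Lambda-\Lambda_s}$. Summed over *all* level-$s$ tickets, the last term has expectation at most $k$. Since $\sum_s\Lambda_s/\eta_s\lesssim r_k$, we obtain

$$\mathbf E\sum_{(i,I)\in\mathcal T}U_i(I)\le\mathbf E\Big[\frac1n\sum_t\langle\omega_t,u_t\rangle\Big]+Ckr_k.\tag{9}$$

**Step 3: skipped windows.** If $\kappa=0$, all groups are nominated and no window is skipped. Assume $\kappa>0$ in this step and the next.

Let $I$ be a left half of level $s$. Write $v=|I|^{-1}\sum_{t\in I}L_t$ and $x=2^{3s/4}\sigma$, and put

$$\xi_i=(v_i-\hat v_i)^+,\qquad\zeta=(\hat v_{2\bar d}^\downarrow-v_{\bar d}^\downarrow)^+.$$

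At least $\bar d$ nominees have true value at most $v_{\bar d}^\downarrow$. Conditionally on $v$, Lemma 1 therefore gives $\mathbf Ee^{\zeta^2/x^2}\le3$ and $\mathbf Ee^{\xi_i^2/x^2}\le2$.

Let $\Gamma(I)$ be the $\bar d$th largest entry of $U(I)$. A group that is not nominated satisfies

$$U_i(I)\le\Gamma(I)+2^{-s}(\xi_i+\zeta)\,\mathbf 1[v_i>v_{\bar d}^\downarrow].$$

Apply $a\le\sqrt{\Lambda_s}+e^{a^2-\Lambda_s}$ to $a=\xi_i/x$ and $a=\zeta/x$. At level $s$, at most $2^sd$ pairs $(I,i)$ have $v_i>v_{\bar d}^\downarrow$. Sum the exponential terms over all these pairs, and the other terms over the at most $k$ skipped pairs. Since $\sum_s2^{-s/4}\sigma\sqrt{\Lambda_s}\lesssim r_k$, Step 1 and (9) give

$$\mathbf EU^*\le\mathbf E\Big[\frac1n\sum_t\langle\omega_t,u_t\rangle+\sum_{i\in S^*}\ \sum_{I\text{ skipped by }i}\Gamma(I)\Big]+Ckr_k.\tag{10}$$

**Step 4: best responses pay for skipping.** Put $A=\frac1n\sum_t\operatorname{top}_{\bar d}(u_t^+)$ and fix $i\in S^*$. On each window $I$ skipped by $i$, enlarge $S^*$ by $\bar d-k$ other groups with $U_j(I)\ge\Gamma(I)$. In the remaining rounds, use $S^*$ itself. The skipped windows are disjoint, so

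$$A\ge U^*+(\bar d-k)\sum_{I\text{ skipped by }i}\Gamma(I).$$

The double sum in (10) is thus at most $\frac\kappa{1-\kappa}(A-U^*)$. Rearranging,

$$\mathbf EU^*\le(1-\kappa)\,\mathbf E\Big[\frac1n\sum_t\langle\omega_t,u_t\rangle\Big]+\kappa\,\mathbf EA+Ckr_k.$$

Write $u_t=u_t^++\min\{u_t,0\}$. The two summands are sorted in the same order, so $\operatorname{top}_{\bar d}$ is additive on them. Since $\bar d\langle q,\cdot\rangle\le\operatorname{top}_{\bar d}(\cdot)$, Lemma 2 implies

$$\bar d\langle q,u_t^+\rangle\ge\operatorname{top}_{\bar d}(u_t^+)-C\bar d\sigma .$$

Markov's inequality gives $\Pr(Y_{t,i}>\lambda_t)\,u_{t,i}\ge u_{t,i}^+-\sigma$. Using (8) and $\kappa\bar d=k$, we conclude that

$$\mathbf EU^*\le\mathbf E\Big[\frac1n\sum_t\langle y_t,u_t\rangle\Big]+Ckr_k.\tag{11}$$

For $\kappa=0$, this follows directly from Step 1 and (9).

**Step 5: the threshold.** Let $\lambda^*$ be the $k$th largest entry of $L^*$, and put $e_t=\sum_iy_{t,i}-k$. Since $y_t\in[0,1]^m$, we have $\langle y_t,L^*\rangle\le\operatorname{top}_k(L^*)+\lambda^*e_t$. Hence

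$$\langle y_t,L_t-L^*\rangle\ge\langle y_t,u_t\rangle+k\lambda_t-\operatorname{top}_k(L^*)+(\lambda_t-\lambda^*)e_t.$$

The threshold gradients have second moment $O(k^2n\sigma^2)$, because $B\ge1$ and $n\sigma^2=m$. By (6), the last term has expected average at least $-Ck\sigma$. Finally, $U^*+\frac kn\sum_t\lambda_t=\operatorname{top}_k(\bar L)$. Together with (11), this proves (4). ∎

### B.4 Proof of Theorem 2

The probabilities (5) sum to at most one. By Lemma 2, the wide players use $O(1)$ expected queries per round. With Lemma 3, the expected total is at most $C_0n$ for a universal $C_0$.

A wide component has $kr_k^4=B^2m/n$. Therefore

$$\sum_{\rm wide}\frac{(w_k^\pm)^2}{p_k^\pm}=\frac{nE_{\rm wide}^2}{B^2}.$$

Put $E=\sum w_k^\pm r_k$. Narrow components have $\sigma\le r_k$, and $m\alpha_*\le2$. Lemmas 2 and 3 and Minkowski's inequality now give

$$\mathbf E\|\hat q_t\|_1^2\le V:=C(1+nE^2/B^2).$$

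Take $\eta=D/(G\sqrt{nV})$. The conditional mean $q_t$ of $\hat q_t$ has entries at least $\alpha_*-\sum_{k<m/2}\delta_k^-=\alpha_m\ge0$. So $\sum_iq_{t,i}L_i$ is convex, and (6) yields

$$\mathbf E\Big[\frac1n\sum_t\langle q_t,L_t-L^*\rangle\Big]\le B\sqrt{V/n}\lesssim\frac B{\sqrt n}+E.$$

By (3) and (4), the left side is at least $\mathbf E\sum_i\alpha_i\bar L_i^\downarrow-F(\theta^*)-CE$. Convexity of the losses gives $F(\bar\theta)\le\sum_i\alpha_i\bar L_i^\downarrow$. The gap never exceeds one, so (7) proves the first claim.

To enforce a budget $T$, make attempts $j=1,2,\dots$ until one finishes. Attempt $j$ uses the largest power of two $n\le2^{-j}T/(4C_0)$, and is aborted before it exceeds $2^{-j}T$ calls. If there is no such $n$, return any point; in that case $2^{j/2}\mathcal E_\alpha(T)\gtrsim1$.

Each attempt is aborted with probability at most $1/4$. Since gaps are nonnegative, the expected gap is at most $C\sum_j4^{1-j}2^{j/2}\mathcal E_\alpha(T)\lesssim\mathcal E_\alpha(T)$. ∎

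## C Omitted proofs in Section 4

Write $\mathcal R=\mathcal R_\alpha(T)$, and evaluate (2) at $T$.

We use the classical bound for classifying $N$ points with arbitrary label probabilities: from $T$ samples, the minimax excess error is $\Omega(\min\{1,\sqrt{N/T}\})$ (Devroye et al., 1996, Chapter 14). Take identical groups, $N=\lfloor B^2\rfloor$, $\Theta=[0,1]^N$, and $\ell(\theta;(j,z))=|\theta_j-z|$ for $z\in\{0,1\}$. This gives

$$\mathcal R\gtrsim\min\{1,B/\sqrt T\}.\tag{12}$$

We may now assume that $B\le\sqrt T$ and that $\sqrt{md}=\min\{m,B\sqrt T\}$ exceeds a large constant. Otherwise, either the right side of (12) is $\Omega(1)$, or $m=O(1)$ and every $r_k$ is $O(T^{-1/2})$. Under these assumptions,

$$r_m^2=\sigma^2\sqrt{d/m}=\sqrt{md}/T,\qquad W_*:=\lceil\sqrt{m/d}\,\rceil\le m/8.$$

Let $\delta$ be either $\delta^+$ or $\delta^-$. By (7), it suffices to show $\mathcal R\gtrsim\sum_{k\le m/2}\delta_kkr_k$.

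### C.1 The hard instances

Given $W\in\{1,W_*\}$, form $N=\lfloor3m/(4W)\rfloor$ blocks of $W$ *active* groups. Their total number $m'=NW$ lies in $[5m/8,3m/4]$. For a radius $R\le B$, let

$$\Theta=\{\theta\in[0,1]^N:\|\theta\|_2\le R\}.$$

A sample from group $i$ in block $b$ is a sign $z\in\{\pm1\}$ of mean $\mu_i\in[0,1/2]$. Its loss is

$$\ell(\theta;(b,z))=\tfrac12+\tfrac14\big(z-\theta_b+\operatorname{avg}(\theta)\big).$$

The other groups have loss zero. For $\delta=\delta^-$, replace every loss $\ell$ by $1-\ell$. After rescaling $\theta$, Assumption 1 holds.

Define $v\in\mathbb R^{m'}$ by $v_i=\mu_i-\theta_{b(i)}$. The sum of the active losses does not depend on $\theta$, so summation by parts gives

$$F(\theta)=\text{const}+\frac14\sum_{k<m'}\delta_kH_k(v),\qquad H_k(v)=\operatorname{top}_k(v)-k\operatorname{avg}(v).\tag{13}$$

The sequence $H_k$ is concave and nonnegative, with $H_{m'}=0$. Hence, for $k\le m/2$ and $a\ge0$,

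$$\#\{i:v_i-\operatorname{avg}(v)\ge a\}\ge K\quad\Longrightarrow\quad H_k(v)\ge\min\{k,K\}\,a/5.\tag{14}$$

Note also that $\operatorname{avg}(v)\le\operatorname{avg}(\mu)$.

Our priors treat the blocks independently. A block has type $j$ with probability $\rho_j$, and is otherwise *null*. In a block of type $j$, each group is independently *raised* to $\mu_i=a_j$ with probability $p_j$. All other means are zero. We always have $\sum_j\rho_j\le1/2$.

Let $\theta^\circ_b=a_j$ on blocks of type $j$, and $\theta_b^\circ=0$ on null blocks. Let $\mathbb P_{b,j}$ and $\mathbb P_{b,\emptyset}$ be the laws of the transcript, including the algorithm's randomness, given that $b$ has type $j$ or is null. Let $T_b$ count the samples from block $b$.

### C.2 Raising whole blocks

**Lemma 4.** *Put $\tau=\sqrt{N/T}$. Suppose $\nu\le N$ and $\nu\tau^2\le B^2$. For each $k$ in a set $\mathcal K\subseteq\{1,\dots,\lfloor m/2\rfloor\}$, let $j(k)\ge0$ be an integer such that $2^{j(k)}\tau\le1$ and $\nu e^{-3\cdot4^{j(k)}}\ge C_1$, where $C_1$ is a large constant. Then*

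$$\mathcal R\gtrsim\sum_{k\in\mathcal K}\delta_k\,2^{j(k)}\tau\,\min\{k,\ W\nu e^{-3\cdot4^{j(k)}}\}.$$

*Proof.* For all $j\ge0$ with $2^j\tau\le1$, take

$$a_j=2^j\tau/20,\qquad p_j=1,\qquad\rho_j=\frac{\nu\,8^{-j}}{256N}.$$

Set $R^2=\nu a_0^2/32$. Markov's inequality shows that $\theta^\circ\in\Theta$ with probability at least $3/4$. On this event, $\theta^\circ$ makes all the $H_k$ vanish, and $\operatorname{avg}(\mu)\le R/\sqrt N\le a_0/4$. Any output $\hat\theta$ has at most $N/8$ coordinates above $a_0/2$.

Let $Q_{b,j}=\prod(1+a_jz)$, where the product is over the samples from $b$. Given the transcript, the types are independent. Type $j$ has posterior probability $\rho_jQ_{b,j}/Q_b$, where $Q_b=1+\sum_j\rho_j(Q_{b,j}-1)$.

Under $\mathbb P_{b,\emptyset}$, all these likelihood ratios have mean one, and

$$\mathbf E_{b,\emptyset}[Q_{b,j}-1-\log Q_{b,j}]=-\tfrac12\log(1-a_j^2)\,\mathbf E_{b,\emptyset}T_b\le a_j^2\,\mathbf E_{b,\emptyset}T_b.\tag{15}$$

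The integrand is nonnegative, and it is at least $4^j/e$ when $Q_{b,j}<e^{-4^j}$.

Fix $j$. Call $b$ *ambiguous* if $Q_b\le20$ and $Q_{b,j}\ge e^{-4^j}$. The expected fraction of blocks that are not ambiguous is at most

$$\frac1{128}+\frac1{20}+\frac e{400}<\frac18 .$$

The first term accounts for blocks that are not null, and the other two follow from Markov's inequality. So, with probability at least $3/4$, at least $3N/8$ ambiguous blocks have $\hat\theta_b\le a_0/2$.

Given such a transcript, the number of those blocks having type $j$ is a sum of independent Bernoulli variables. Its mean is at least

$$\frac{3N}8\cdot\frac{\rho_je^{-4^j}}{20}\gtrsim\nu e^{-3\cdot4^j}.$$

For $j=j(k)$, this mean is at least $16$. By Chebyshev's inequality, the count then reaches half its mean with conditional probability at least $3/4$.

Thus, with probability at least $9/16-1/4$, the point $\theta^\circ$ is feasible and $\Omega(W\nu e^{-3\cdot4^j})$ groups have $v_i-\operatorname{avg}(v)\ge a_j/4$ at $\hat\theta$. Apply (14) for each $k$ and sum in (13). The gap is nonnegative when $\theta^\circ$ is infeasible, so the claim follows. ∎

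First apply the lemma with $W=W_*$, $\nu=N$ and $j(k)=0$. For this block size,

$$\tfrac5{16}\sqrt{md}\le N\le\sqrt{md}.\tag{16}$$

Hence $\tau\asymp r_m$, $\tau\le1$ and $\nu\tau^2\le md/T\le B^2$. We obtain $\mathcal R\gtrsim\sum_{k\le m/2}\delta_k^\pm kr_m$ for both signs. Since $\delta_k^+=\delta_{m-k}^-$, it follows that

$$\mathcal R\gtrsim\sum_{k\le3m/4}\delta_kkr_m.\tag{17}$$

Next suppose that $\sigma\le1$ and that $d$ exceeds a large constant. Take $W=1$ and $\nu=d/2$, so that $\tau\asymp\sigma$ and $\tau\le\sigma$. For $k<d$, let $j(k)$ be the largest $j$ with $2^j\tau\le1$ and $6(4^j-1)\le\log(d/k)$. Then $2^{j(k)}\tau\gtrsim r_k$ and $\nu e^{-3\cdot4^{j(k)}}\gtrsim\sqrt{dk}$. Therefore

$$\mathcal R\gtrsim\sum_{k<d,\ k\le m/2}\delta_kkr_k.\tag{18}$$

### C.3 Information about many scales

**Lemma 5.** *Suppose $a_{j+1}=2a_j$ and $\sum_jp_j\le1/2$. For every algorithm and every block $b$,*

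$$\sum_j\frac{\mathrm{KL}(\mathbb P_{b,\emptyset}\,\|\,\mathbb P_{b,j})}{p_ja_j^2}\le40\,\mathbf E_{b,\emptyset}T_b.$$

*Proof.* All expectations in this proof are under $\mathbb P_{b,\emptyset}$. For a group $i$ in $b$, let $t_i$ count its samples, and let $Q_{i,j}=\prod(1+a_jz)$ over those samples. The likelihood ratio of the transcript is $\prod_{i\in b}(1+p_j(Q_{i,j}-1))$. With $f(u)=u-\log(1+u)$, the divergence equals

$$\sum_{i\in b}\mathbf Ef\big(p_j(Q_{i,j}-1)\big).$$

We have $f(u)\le u^2$ for $u\ge-1/2$, $f(u)\ge u^2/4$ for $-1<u\le1$, and $f(u)\le u$ for $u\ge0$. Hence, for $p\le1/2$,

$$f(p(Q-1))\le4p^2f(Q-1)+pQ\,\mathbf 1[Q>2].$$

As in (15), $\mathbf Ef(Q_{i,j}-1)\le a_j^2\,\mathbf Et_i$.

Let $Z_i\ge0$ be the running maximum of the sum of the samples from $i$. If the product defining $Q_{i,j}$ ever exceeds $2$, then $a_jZ_i\ge\log2$. When it first does so, it is at most $3$. Optional stopping therefore gives

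$$\mathbf E\big[Q_{i,j}\mathbf 1[Q_{i,j}>2]\big]\le3\Pr(a_jZ_i\ge\log2).$$

Since the $a_j$ are geometric, $\sum_ja_j^{-2}\mathbf 1[a_jZ_i\ge\log2]\le3Z_i^2$. Doob's inequality gives $\mathbf EZ_i^2\le4\mathbf Et_i$. Thus group $i$ contributes at most $(2+36)\mathbf Et_i$ to the sum in the statement. ∎

### C.4 Proof of Theorem 3

Put $\tilde r_k=\min\{r_k,\sigma\}$. If $k\ge d$, or $\sigma>1$, or $d=O(1)$, then $r_k\lesssim\tilde r_k$. In view of (18), it remains to prove

$$\mathcal R\gtrsim\sum_{k\le m/2}\delta_kk\tilde r_k.$$

Let $\gamma=2^{-j_0}$ be a small universal constant, chosen below. Ranks with $\tilde r_k<r_m/\gamma$ are covered by (17). Assign each remaining rank $k\le m/2$ to the level $j\ge j_0$ for which

$$x_j:=2^jr_m\le\tilde r_k<2x_j.$$

Since $\tilde r_k\le r_m(m/k)^{1/4}$, a rank of level $j$ satisfies $k\le m16^{-j}$. Let $A_j$ be the sum of $\delta_kkx_j$ over ranks of level $j$, and put $A=\sum_jA_j$. We must show $\mathcal R\gtrsim A$, and may assume $A>0$. Then $r_m<\sigma$, so $d=B^2/\sigma^2$.

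**The prior.** Take $W=W_*$. By (16),

$$\tfrac5{16}B^2\le Nr_m^2\le B^2,\qquad Tr_m^2\le4N.$$

For all $j\ge j_0$ with $x_j\le\min\{1,\sigma\}$, set

$$\beta_j=A_j/A+2^{-j}+x_j^2,\qquad a_j=\gamma x_j,\qquad\rho_j=\beta_j4^{-j},\qquad p_j=4^{-j}/\beta_j.$$

Let $R^2=\gamma Nr_m^2$. We have $\sum_j\beta_j\le3$ and $p_j\le2^{-j}$, so Lemma 5 applies. Moreover,

$$N\rho_j\ge Nr_m^2\ge\frac5{16},\qquad Wp_j\ge\frac{\sigma^2}{3x_j^2}\ge\frac13.\tag{19}$$

Direct summation gives

$$\mathbf E\|\theta^\circ\|_2^2\le3\gamma R^2,\qquad\mathbf E\operatorname{avg}(\theta^\circ)\le3\gamma r_m,\qquad\mathbf E\operatorname{avg}(\mu)\le\gamma r_m.\tag{20}$$

**Few affected blocks are found.** Say that $b$ is *$j$-covered* if $\hat\theta_b>a_j/2$. At most $4R^2/a_j^2\le4\gamma N$ blocks are $j$-covered. Define

$$f_j=\frac1N\sum_b\mathbb P_{b,j}(b\text{ is }j\text{-covered}),\qquad I_j=\frac1N\sum_b\mathrm{KL}(\mathbb P_{b,\emptyset}\|\mathbb P_{b,j}).$$

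Each block is null with probability at least $1/2$. Pinsker's and Jensen's inequalities therefore give $f_j\le8\gamma+\sqrt{I_j}$. Since $p_ja_j^2=\gamma^2r_m^2/\beta_j$, Lemma 5 yields

$$\sum_j\beta_jI_j\le80\gamma^2r_m^2T/N\le320\gamma^2.$$

As $A_j/A\le\beta_j$, another application of Jensen's inequality gives

$$\sum_j(A_j/A)f_j\le26\gamma.\tag{21}$$

**Many raised groups remain.** Let $K_j$ count the raised groups in blocks of type $j$. Then $\mathbf EK_j=m'16^{-j}$. Within one such block, the number of raised groups has second moment at most $4(Wp_j)^2$, by (19). This has two consequences.

First, $\operatorname{Var}K_j\le13(\mathbf EK_j)^2$. The Paley–Zygmund inequality gives $\Pr(K_j\ge\mathbf EK_j/2)\ge1/56$.

Second, by Cauchy–Schwarz, the expected number of these groups lying in $j$-covered blocks is at most $2\sqrt{f_j}\,\mathbf EK_j$.

Let $\mathcal G_j$ be the event that all of the following hold:

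- $\theta^\circ\in\Theta$;
- $\operatorname{avg}(\mu)\le a_j/4$;
- at least $\mathbf EK_j/4$ raised groups of type $j$ lie outside the $j$-covered blocks.

Markov's inequality and (20) give $\Pr(\mathcal G_j)\ge1/56-7\gamma-8\sqrt{f_j}$. By (21), a sufficiently small universal $\gamma$ ensures

$$\sum_jA_j\Pr(\mathcal G_j)\ge A/100.$$

On $\mathcal G_j$, (14) shows that the output has $H_k\gtrsim ka_j$ for every rank $k$ of level $j$.

At $\theta^\circ$, on the other hand, we have $v\le0$, and thus $H_k\le k\operatorname{avg}(\theta^\circ)$. Compare the output with $\theta^\circ$ when the latter is feasible, and bound the gap below by zero otherwise. Equations (13) and (20) give

$$\mathcal R\ge\frac{\gamma A}{C}-\gamma\sum_{k<m'}\delta_kkr_m.$$

The last sum is $O(\mathcal R)$ by (17). Hence $\mathcal R\gtrsim A$, which proves Theorem 3. ∎
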